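\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\ind}[1]{\mathbf{1}\!\left\{#1\right\}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Imag}{Im}

\title{Predicting Diagonalizability with a Single Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
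Answering a question of Wu and Santhanam, Zhao \cite{zhao} showed that i.i.d.\ samples of a bounded random matrix suffice to decide, with almost surely finitely many mistakes, whether its mean is diagonalizable over $\R$ or over $\C$. That proof obtains its predictor from Tarski--Seidenberg quantifier elimination. We give a proof of about a page that uses only a Jordan chain, the Cauchy--Schwarz inequality and the variance of an average. The key fact is that a non-diagonalizable matrix stays at distance at least $c/k^2$ from all matrices having an eigenbasis of condition number at most $k$. It is therefore enough to ask whether the average of $2^k$ samples lies within $1/k^3$ of these matrices. The same rule works for every law with a finite moment of some order greater than one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,X_2,\ldots$ be i.i.d.\ random $d\times d$ matrices with entries in $\{0,1\}$ and unknown mean
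\[
 M=\E X_1 .
\]
After each observation we guess whether $M$ has a given property. The property is \emph{eventually almost surely (e.a.s.) predictable} if some guessing rule is, for every law, almost surely right from some time on. Wu and Santhanam \cite{ws21,ws24} found such rules for singularity, rank and the presence of a multiple eigenvalue, and left one case open.

\begin{problem}[Wu and Santhanam \cite{ws21}]
\label{prob:ws}
Does such a rule exist for the diagonalizability of $M$?
\end{problem}

Zhao \cite{zhao} proved that it does, over both $\R$ and $\C$. The difficulty is that a non-diagonalizable matrix can be a limit of diagonalizable ones, so the distance from the sample mean to the diagonalizable matrices does not settle the question. However, the eigenbases must degenerate along such a limit, and they do so at a definite rate. We exploit this by capping the condition number of the eigenbasis and raising the cap slowly. The outcome is as follows.

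\begin{enumerate}[(i)]
 \item We reprove Zhao's theorem with one explicit statistic, which tends to $0$ if $M$ is diagonalizable and to $\infty$ if it is not.
 \item The proof needs no real algebraic geometry, no Boolean combination of tests, no exponential tail bound and no general criterion for predictability. It consists of Lemma~\ref{lem:rate}, Proposition~\ref{prop:gap} and the triangle inequality.
 \item We also recover Zhao's extension to a finite $r$th moment, $r>1$. Our rule does not depend on $r$, and the Marcinkiewicz--Zygmund law is not needed.
\end{enumerate}

\paragraph{Earlier work.}
The only earlier proofs we know are those in \cite{zhao}. For general $d$, all of them, including the compact one in Appendix~C of that paper, invoke the Tarski--Seidenberg theorem. One could replace that theorem by a rank criterion for diagonalizability, such as \cite[Theorem~2.2.5]{wang} over $\C$, but would still have to test several algebraic conditions and combine the answers. One could also appeal to the $F_\sigma$ criterion of Dembo and Peres \cite{dp}, which leaves the construction of the predictor to the proof of that criterion.

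Our ingredients have clear precedents. Comparing a sample mean, at sparse times, with a growing set of candidates under a shrinking tolerance is the method of Cover \cite{cover}, developed further in \cite{kz,dp}. The trade-off between the size of a perturbation and the conditioning of its eigenbasis was studied by Davies \cite{davies}. Case (a) in the proof of Proposition~\ref{prop:gap} is the Bauer--Fike argument \cite{bf}. When $M$ is a single Jordan block, a bound of the same kind, with a better exponent for $d>2$, is due to Banks, Kulkarni, Mukherjee and Srivastava \cite[Proposition~4.1]{bkms}. We claim no priority for the inequality itself. What we add is a short derivation valid for every $M$, and the observation that it settles Problem~\ref{prob:ws}. None of the works just cited is used in the proofs.

\section{Setting and main results}
\label{sec:model}

Let $Y_1,Y_2,\ldots$ be i.i.d.\ in $\R^m$ with mean $\theta$. A set $S\subseteq\R^m$ is \emph{e.a.s.-predictable} over a class of laws if there are Borel maps $\Phi_N:(\R^m)^N\to\{0,1\}$ such that, under each law in the class, almost surely
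\[
 \Phi_N(Y_1,\ldots,Y_N)=\ind{\theta\in S}
 \quad\text{for all but finitely many }N.
\]
We write $|\cdot|$ for the Euclidean norm, which on matrices is the Frobenius norm, and $\|\cdot\|$ for the operator norm. Thus $\|A\|\le|A|$. All our rules set $\Phi_1=0$ and, for $N\ge2$, use only
\[
 \widehat\theta_k=2^{-k}\sum_{i=1}^{2^k}Y_i,
 \qquad\text{where } k=\lfloor\log_2N\rfloor .
\]
For matrix observations $X_i$ this average is denoted by $\widehat M_k$.

Zhao reaches diagonalizability through the following statement. In it, a set is \emph{semialgebraic} if membership is determined by the signs of finitely many real polynomials.

\begin{theorem}[{Zhao \cite[Theorem~2.1]{zhao}}]
\label{thm:semi}
Every semialgebraic set $S\subseteq\R^m$ is e.a.s.-predictable over the laws supported on $[0,1]^m$, and more generally over the laws with $\E|Y_1|^r<\infty$, for any $r>1$.
\end{theorem}

Our argument bypasses Theorem~\ref{thm:semi}. We include its short proof only so that both theorems of \cite{zhao} are covered.

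Now fix $d\ge1$ and $\F\in\{\R,\C\}$. For $A\in\R^{d\times d}$ and $k\ge1$, put
\begin{equation}
\label{eq:delta}
 \delta_k(A)=\inf\Bigl\{\|P\Lambda P^{-1}-A\|:\
 P\in \mathrm{GL}_d(\F),\ \ \|P\|\,\|P^{-1}\|\le k,\ \
 \Lambda\in\F^{d\times d}\text{ diagonal}\Bigr\}.
\end{equation}
As the distance to a nonempty set, $\delta_k$ is $1$-Lipschitz in the operator norm. The main theorem is \cite[Theorem~2.2]{zhao}, together with its moment extension, for an explicit rule.

\begin{theorem}[Main theorem]
\label{thm:main}
Let $X_1,X_2,\ldots$ be i.i.d.\ in $[0,1]^{d\times d}$ with mean $M$. Almost surely,
\[
 k^3\delta_k(\widehat M_k)\longrightarrow
 \begin{cases}
  0&\text{if $M$ is diagonalizable over $\F$},\\
  \infty&\text{otherwise}.
 \end{cases}
\]
Hence diagonalizability over $\F$ is e.a.s.-predictable, by the Borel rule
\begin{equation}
\label{eq:rule}
 \Phi_N=\ind{\delta_k(\widehat M_k)\le k^{-3}},
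 \qquad k=\lfloor\log_2N\rfloor .
\end{equation}
The same holds for all laws on $\R^{d\times d}$ with $\E|X_1|^r<\infty$ for some $r>1$.
\end{theorem}

The entries of a single $X_i$ may be dependent. Section~\ref{sec:rate} contains the probability and Section~\ref{sec:gap} the linear algebra, which together prove the bounded case. Section~\ref{sec:moments} removes boundedness.

\section{Estimating the mean at dyadic times}
\label{sec:rate}

\begin{lemma}[Dyadic rate]
\label{lem:rate}
If $Y_1\in[0,1]^m$ almost surely, then $k^3|\widehat\theta_k-\theta|\to0$ almost surely.
\end{lemma}

\begin{proof}
Each coordinate of $\widehat\theta_k$ has variance at most $2^{-k}$, so
\[
 \E\sum_{k\ge1}k^6|\widehat\theta_k-\theta|^2\le m\sum_{k\ge1}k^62^{-k}<\infty .
\]
The random series is therefore finite almost surely, and its terms tend to zero.
\end{proof}

\section{Metric geometry of diagonalizability}
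\label{sec:gap}

A quadratic irrational stays at distance at least $c/k^2$ from the fractions with denominator at most $k$. Non-diagonalizable matrices behave in the same way, with the condition number in place of the denominator.

\begin{proposition}[Liouville-type gap]
\label{prop:gap}
If $M\in\R^{d\times d}$ is not diagonalizable over $\F$, then there is $c>0$ such that $\delta_k(M)\ge c/k^2$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Either some eigenvalue of $M$ lies outside $\F$, or $M$ has a Jordan form over $\F$ with a block of size at least two. So we can fix $z\in\C$ and a unit vector $u\in\C^d$ with $Mu=zu$ such that
\[
 \text{(a) } \F=\R\text{ and }z\notin\R,
 \qquad\text{or}\qquad
 \text{(b) } Mv=zv+u\text{ for some fixed }v\in\C^d .
\]
Take any $P$ and $\Lambda=\diag(\lambda_1,\ldots,\lambda_d)$ allowed in \eqref{eq:delta}, and let $E=P\Lambda P^{-1}-M$. Multiplying $P$ by a scalar, we may assume $\|P^{-1}\|=1$ and $\|P\|\le k$. Put $x=P^{-1}u$ and $e=P^{-1}Eu$. Since $\Lambda P^{-1}=P^{-1}(M+E)$,
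\[
 (\Lambda-zI)x=e,\qquad 1/k\le|x|\le1,\qquad |e|\le\|E\| .
\]

In case (a) every $\lambda_j$ is real, so $\|E\|\ge|e|\ge|\Imag z|\,|x|\ge|\Imag z|/k$. Take $c=|\Imag z|$.

In case (b) put also $y=P^{-1}v$ and $f=P^{-1}Ev$, so that
\[
 (\Lambda-zI)y=x+f,\qquad |y|\le|v|,\qquad |f|\le|v|\,\|E\| .
\]
Both $e_jy_j$ and $x_j(x_j+f_j)$ equal $(\lambda_j-z)x_jy_j$. Hence
\[
 x_j^2=e_jy_j-x_jf_j\qquad(1\le j\le d).
\]
Summing absolute values and applying the Cauchy--Schwarz inequality gives
\[
 k^{-2}\le|x|^2\le|e|\,|y|+|x|\,|f|\le2|v|\,\|E\| .
\]
Take $c=1/(2|v|)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, bounded case]
Because $\delta_k$ is $1$-Lipschitz, the rule \eqref{eq:rule} is Borel, and Lemma~\ref{lem:rate} gives
\[
 \bigl|k^3\delta_k(\widehat M_k)-k^3\delta_k(M)\bigr|
 \le k^3|\widehat M_k-M|\longrightarrow0
 \qquad\text{almost surely.}
\]
If $M=P\Lambda P^{-1}$ is a diagonalization over $\F$, then $\delta_k(M)=0$ as soon as $k\ge\|P\|\,\|P^{-1}\|$. If there is no such diagonalization, then $k^3\delta_k(M)\ge ck\to\infty$ by Proposition~\ref{prop:gap}.
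\end{proof}

This completes the solution of Problem~\ref{prob:ws}. The rest of the paper recovers the other positive results of \cite{zhao}, starting with Theorem~\ref{thm:semi}. For that theorem we use the sign test of \cite[Section~4.1]{zhao}, with a threshold that requires no knowledge of a Lipschitz constant.

\begin{proof}[Proof of Theorem~\ref{thm:semi}, bounded case]
A polynomial $q$ is Lipschitz near $\theta$, so Lemma~\ref{lem:rate} gives $q(\widehat\theta_k)=q(\theta)+o(1/k)$ almost surely. Whether or not $q(\theta)=0$, it follows that
\[
 \sgn\bigl(q(\widehat\theta_k)\bigr)\,\ind{|q(\widehat\theta_k)|>1/k}=\sgn q(\theta)
\]
for all large $k$. The left side is a Borel function of the sample, and finitely many such signs determine whether $\theta\in S$.
\end{proof}

\subsection{An explicit finite-search predictor}
\label{sec:finite}

Zhao's predictor is effective, and ours becomes so once the infimum is restricted to a grid. Let $G_k$ be the finite set of matrices $P\Lambda P^{-1}$ for which $P$ is invertible, $\Lambda$ is diagonal, both have entries in $\F\cap k^{-4}\Z[i]$, and $|P|,|P^{-1}|,|\Lambda|\le\sqrt k$. Output $1$ exactly when $|\widehat M_k-B|\le k^{-3}$ for some $B\in G_k$.

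This rule outputs $1$ only if \eqref{eq:rule} does, so it is almost surely eventually correct when $M$ is not diagonalizable over $\F$. If $M=P\Lambda P^{-1}$ is a diagonalization over $\F$, round the entries of $P$ and $\Lambda$ to the grid. The map $(P,\Lambda)\mapsto P\Lambda P^{-1}$ is locally Lipschitz, so for large $k$ this yields $B_k\in G_k$ with $|B_k-M|=O(k^{-4})$. By Lemma~\ref{lem:rate}, almost surely $|\widehat M_k-B_k|=o(k^{-3})$, and the output is eventually $1$.

There are $k^{O(d^2)}$ grid points to inspect, which is polylogarithmic in $N$ for fixed $d$. For binary observations, every comparison of squared norms is a comparison of rational numbers.

\section{Unbounded observations: one rule for all moments above the first}
\label{sec:moments}

Boundedness was used only in Lemma~\ref{lem:rate}, and a standard truncation removes it.

\begin{lemma}[Dyadic rate under an $r$th moment]
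\label{lem:moment}
If $\E|Y_1|^r<\infty$ for some $r>1$, then $k^3|\widehat\theta_k-\theta|\to0$ almost surely.
\end{lemma}

\begin{proof}
Fix $k$, let $t=2^{k/4}$, and write $Y_i=U_i+V_i$ with $U_i=Y_i\ind{|Y_i|\le t}$. The centered average of $U_1,\ldots,U_{2^k}$ has mean squared norm at most $t^22^{-k}=2^{-k/2}$. The centered average of $V_1,\ldots,V_{2^k}$ has mean norm at most $2\E|V_1|\le2t^{1-r}\E|Y_1|^r$. Thus
\[
 \E|\widehat\theta_k-\theta|\le2^{-k/4}+2\cdot2^{-(r-1)k/4}\,\E|Y_1|^r .
\]
So $\sum_kk^3|\widehat\theta_k-\theta|$ has finite expectation, and its terms tend to zero almost surely.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:semi} and~\ref{thm:main}, general case]
In the proofs of Section~\ref{sec:gap}, replace Lemma~\ref{lem:rate} by Lemma~\ref{lem:moment}.
\end{proof}

\section{The two-by-two Jordan block and limits of the method}
\label{sec:example}

The exponent in Proposition~\ref{prop:gap} is best possible. For $k\ge1$, let
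\[
 J=\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad
 B=\begin{pmatrix}0&1\\k^{-2}&0\end{pmatrix},\qquad
 P=\begin{pmatrix}1&1\\k^{-1}&-k^{-1}\end{pmatrix}.
\]
Then $B=P\diag(k^{-1},-k^{-1})P^{-1}$, and $P$ has singular values $\sqrt2$ and $\sqrt2/k$, so $\|P\|\,\|P^{-1}\|=k$. On the other hand, case (b) of the proof applies to $J$ with $u,v$ the standard basis. Over either field, therefore,
\[
 \frac1{2k^2}\le\delta_k(J)\le\frac1{k^2}.
\]
This explains why the tolerance in \eqref{eq:rule} is taken of smaller order than $k^{-2}$.

The result has three limits.
\begin{enumerate}[(i)]
 \item The time after which the rule is correct depends on the law, in particular on the constant $c$ or on the conditioning of an eigenbasis of $M$. The rule does not signal that this time has passed.
 \item The exponents and the dyadic schedule were chosen to keep the proof short. They are not tuned for sample size or running time.
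 \item The hypothesis $r>1$ cannot be weakened to $r=1$ when $d\ge2$. This is \cite[Corollary~5.2]{zhao}, a consequence of \cite{dp}, which we neither use nor reprove.
\end{enumerate}

\section{Conclusion}
\label{sec:conclusion}

The distance from a fixed matrix to those having an eigenbasis of condition number at most $k$ is either eventually zero or always at least $c/k^2$. An average of $2^k$ samples measures this distance to within $o(k^{-3})$. One comparison therefore separates the two cases, over either field and in every dimension.

\section{Disclosure}
\label{sec:disclosure}

This note, including its proofs, was prepared by Claude, an AI system made by Anthropic. It has not been independently refereed.

\end{document}
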